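# Sparse estimation with optimal error exponents for generalized exponential marked Hawkes process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a sparse estimator for the generalized exponential marked Hawkes process that selects a wrong model with probability at most $e^{-r_T}$, for any prescribed $r_T=o(T)$. The probability of omitting an active variable is exponentially small. We determine its exponent exactly and prove that no consistent method has a larger one. The intensity may be nonlinear, the true value may lie on the boundary, and the full model may be non-identifiable or have a singular Fisher information. The oracle properties hold whenever the true submodel is regular. We also show that the penalized method to ordinary method (P-O) estimator can miss the optimal exponent by an arbitrarily large factor, whatever its tuning.

## 1 Introduction

Hawkes processes [9] describe events that trigger further events, and marks let the strength of the triggering depend on the event. Clinet [3] introduced the generalized exponential marked Hawkes process (GEMHP), which has matrix-exponential kernels and Markovian marks, and established its geometric ergodicity and its quasi-likelihood analysis.

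Deciding which interactions and mark effects are present is a variable selection problem. A sparse estimator has the oracle properties if it finds the zero coordinates with probability tending to one and estimates the others as well as if the zeros were known. Goda [7] proved these properties for the P-O estimator of Suzuki and Yoshida [18] in the linear GEMHP. For an observation time $T$, the main theorem of [7], Theorem 4.4, bounds the probability of a wrong selection by $C_LT^{-L}$ for every $L$. It assumes a quadratic identifiability condition, called [AH3], on the full model.

Among related studies, Hansen, Reynaud-Bouret and Rivoirard [8] proved oracle inequalities for the lasso. Yoshida and Yoshida [19, 20] obtained limit laws and selection consistency for penalized estimators in boundary and non-identifiable problems. For graphon Hawkes processes, Baars, Laeven and Mandjes [1] recover the support with an error probability of order $T\exp(-cT^{1/5})+1/T$. The papers [15, 16] study the observation time needed as the dimension grows. These results do not determine the best error exponent in a given model.

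Optimal exponents are known in order estimation, from the work of Finesso, Liu and Narayan [5] on Markov chains and of Gassiat and Boucheron [6] on hidden Markov models. Chambaz [2] showed that likelihood ratio tests attain them in some nested i.i.d. models. Our lower bound is the Stein lemma argument of these papers. Our selection rule follows Hoeffding's idea [11] of accepting a law only if the data are typical for it. Related rules, with thresholds that depend on the hypotheses being compared, appear in [14, 17].

We improve Theorem 4.4 of [7] as follows.

- The bound $C_LT^{-L}$ becomes $e^{-r_T}$ for any prescribed $r_T=o(T)$. In the standard sparse models, no consistent method achieves $e^{-cT}$.
- Let $K$ be the Kullback–Leibler rate and $\vartheta^*$ the true value. When supports are identifiable, an active coordinate $j$ is omitted with probability
$$\exp\Big(-T\inf_{\vartheta:\,\vartheta_j=0}K(\vartheta,\vartheta^*)+o(T)\Big),$$
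where $\vartheta$ runs over the possible true values. This is optimal simultaneously for all $j$ and $\vartheta^*$.
- We assume neither linearity nor [AH3]. In particular, we cover sparse polynomial-exponential kernels of the type in [7, Example 3.1], for which [AH3] can fail.

We change the selection step of the P-O estimator, and Proposition 5.2 shows that a change is necessary. The main technical result is an exponential deviation inequality for the likelihood field that needs only polynomial moments.

Section 2 defines the model. Section 3 introduces the estimator in a general setting. Section 4 contains the main theorem, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Generalized exponential marked Hawkes process

### 2.1 Marked point process

Let the mark space $\mathbb X$ be a Borel subset of a Euclidean space, with a $\sigma$-finite measure $\rho$. Put $\mathbb E=\{1,\dots,d\}\times\mathbb X$, and let $\sigma$ be the product of the counting measure and $\rho$. Let $\bar N=(\bar N^1,\dots,\bar N^d)$ be the canonical marked point process on $(0,\infty)\times\mathbb E$, with filtration $(\mathcal F_t)$ and counting processes $N^i$. We write $X_t$ for the last mark up to time $t$, with $X_0$ fixed.

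For a predictable density $f\ge0$, set
$$l_T[f]=\int_{(0,T]\times\mathbb E}\log f_t(e)\,\bar N(dt,de)-\int_0^T\!\!\int_{\mathbb E}f_t\,d\sigma\,dt .$$
We use the classical likelihood formula [12], [4, Section 7.3]. Consider the process with compensator $f_t(e)\,dt\,\sigma(de)$, on the event that it has finitely many points in $(0,T]$. Its law has density $e^{l_T[f]}$ with respect to $\sum_{k\ge0}dt_1\cdots dt_k\,\sigma^{\otimes k}$ on time-ordered configurations. In particular,
$$\int e^{l_T[f]}\le1, \tag{2.1}$$
with equality if the process does not explode.

### 2.2 Generalized exponential marked Hawkes process

Let $\Xi\subset\mathbb R^n$ be compact and convex.

**Definition 2.1** ([3]). The GEMHP with parameter $\vartheta\in\Xi$ has the compensator density $f_t((i,y),\vartheta)=\lambda^i_t(\vartheta)\,p_i(X_{t-},y,\vartheta)$, where $p_i(x,\cdot,\vartheta)$ is a probability density with respect to $\rho$, and
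$$\lambda_t^i(\vartheta)=\phi_i\bigg(\Big(\int_{(0,t)\times\mathbb X}h_{ij}(t-s,x,\vartheta)\,\bar N^j(ds,dx)\Big)_{j\le d},\,X_{t-},\,\vartheta\bigg),$$
$$h_{ij}(s,x,\vartheta)=\langle A_{ij}(\vartheta)\,|\,e^{-sB_{ij}(\vartheta)}\rangle\,g_{ij}(x,\vartheta)\ge0 .$$
Here $\langle\cdot|\cdot\rangle$ is the Frobenius inner product. The process is *linear* if $\phi_i(u,x,\vartheta)=\mu_i(x,\vartheta)+\sum_ju_j$. Its law is denoted by $P_\vartheta$.

We assume the following throughout.

- Each $\phi_i$ is positive and $C^1$ in $(u,\vartheta)$, with bounded derivative in $u$.
- The functions $A_{ij},B_{ij},g_{ij},p_i$ are $C^1$ in $\vartheta$.
- The set $\{p_i>0\}$ does not depend on $\vartheta$. Integrals over marks are taken on this set.
- The eigenvalues of every $B_{ij}(\vartheta)$ have real parts greater than some $r_0>0$.

Let $\omega_k$ denote the future after time $k$, that is, $X_k$ together with the points after $k$, shifted back by $k$. Our stability condition at $\vartheta$ is the following.

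**[C1]** $P_\vartheta$ is non-explosive. There are adapted variables $V_k\ge1$ with $V_0$ constant, a probability measure $\Pi$, and constants $C,c_0>0$ such that
$$E_\vartheta[V_{k+u}|\mathcal F_k]\le C(1+e^{-c_0u}V_k),\qquad \Big|E_\vartheta[\Phi(\omega_{k+u})|\mathcal F_k]-\int\Phi\,d\Pi\Big|\le Ce^{-c_0u}V_k$$
for all integers $k,u\ge0$ and all measurable $\Phi$ with values in $[0,1]$.

The stability conditions [L1]–[L2] and [ND1]–[ND2] of [7] imply [C1]. Indeed, by [3, Theorem 3.7], restated as [7, Theorem 2.3], the Markov state $Z$ of the GEMHP is then $V$-geometrically ergodic:
$$\|P^u(z,\cdot)-\pi\|_V\le C(1+V(z))e^{-c_0u}.$$
The conditional law of $\omega_k$ given $\mathcal F_k$ depends only on $Z_k$, so we may take $V_k=1+V(Z_k)$.

## 3 Sparse estimator with nuisance parameter

In this section, $l_T$ is a continuous random field on $\Xi$, and $\Xi_0\subset\Xi$ is the set of possible true values. For $\vartheta\in\Xi_0$, the observation up to time $T$ has density $e^{l_T(\vartheta)}$ under $P_\vartheta$. The set $\Xi_0$ need not be closed. A typical choice is the stable region.

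The coordinates in $\mathcal J=\{1,\dots,p_0\}$ are subject to selection. Write
$$\operatorname{supp}\vartheta=\{j\in\mathcal J:\vartheta_j\ne0\},\qquad \Xi(S)=\{\vartheta\in\Xi:\operatorname{supp}\vartheta\subset S\}.$$
For $\vartheta\in\Xi_0$ and $\vartheta'\in\Xi$, define
$$K(\vartheta,\vartheta')=\lim_{T\to\infty}\frac1TE_\vartheta[l_T(\vartheta)-l_T(\vartheta')],$$
$$D_T(\vartheta)=\sup_{\vartheta'\in\Xi}\Big\{K(\vartheta,\vartheta')-\frac{l_T(\vartheta)-l_T(\vartheta')}T\Big\}. \tag{3.1}$$
Thus $D_T(\vartheta)$ is small when $\vartheta$ beats every competitor by nearly the margin expected under $P_\vartheta$.

**Definition 3.1.** A parameter $\vartheta$ is *reduced* if no $\vartheta'\in\Xi$ with $K(\vartheta,\vartheta')=0$ has a support of smaller cardinality. Its family of *correct supports* is
$$\mathcal S(\vartheta)=\{\operatorname{supp}\vartheta':\ K(\vartheta,\vartheta')=0,\ |\operatorname{supp}\vartheta'|=|\operatorname{supp}\vartheta|\}.$$

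Taking the true value to be reduced means describing the true dynamics by a sparsest parameter. For example, the mark coefficients of an absent interaction are set to zero, while its decay rate remains an undefined nuisance parameter.

Given a tolerance $\epsilon_T>0$, the estimation has three steps.

**Step 1.** Form the set $\mathcal C_T=\{\vartheta\in\Xi_0:D_T(\vartheta)<\epsilon_T\}$.

**Step 2.** Let $\hat S_T$ be the support of an element of $\mathcal C_T$ that minimizes $|\operatorname{supp}\vartheta|$, with ties between supports broken in a fixed order. If $\mathcal C_T$ is empty, put $\hat S_T=\mathcal J$.

**Step 3.** Put $\check\vartheta_T=\bar\vartheta_T(\hat S_T)$, where $\bar\vartheta_T(S)$ is a measurable maximizer of $l_T$ on $\Xi(S)$.

Step 3 is the refitting step of the P-O estimator. In place of Steps 1 and 2, that estimator thresholds the quasi maximum likelihood estimator (QMLE).

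**Assumption 3.2.** Every $\vartheta\in\Xi_0$ is reduced and satisfies the following.

(i) $K(\vartheta,\cdot)$ exists and is non-negative and continuous on $\Xi$.

(ii) There are $C,c>0$, depending on $\vartheta$, such that $P_\vartheta[D_T(\vartheta)\ge\epsilon]\le Ce^{-cT\epsilon^3}$ for all $T\ge1$ and $\epsilon\in(0,1]$.

(iii) For every $x>0$,
$$\limsup_{T\to\infty}\frac1T\log P_\vartheta\Big[\sup_\Xi l_T-l_T(\vartheta)\ge xT\Big]\le-x .$$

The selector $\hat S_T$ is measurable. Indeed, $D_T(\vartheta)$ is a continuous function of $(\vartheta,K(\vartheta,\cdot))$ in the separable space $\Xi\times C(\Xi)$, so each support can be tested on a fixed countable set.

Fix the true value $\vartheta^*\in\Xi_0$. Write $P^*=P_{\vartheta^*}$, $S^*=\operatorname{supp}\vartheta^*$ and
$$I(S)=\inf\{K(\vartheta,\vartheta^*):\vartheta\in\Xi_0,\ \operatorname{supp}\vartheta=S\},\qquad\inf\emptyset=\infty .$$
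Note that the true value is the second argument of $K$.

**Theorem 3.3.** *Under Assumption 3.2, the following statements hold.*

(i) *There are $C,c,\epsilon^*>0$ such that, whenever $T\ge1$ and $\epsilon_T\le\epsilon^*$,*
$$P^*\big[\hat S_T=\operatorname{supp}\check\vartheta_T\in\mathcal S(\vartheta^*)\big]\ge1-Ce^{-cT\epsilon_T^3}.$$

(ii) *If $\epsilon_T\to0$, then $\limsup T^{-1}\log P^*[\hat S_T=S]\le-I(S)$ for every $S\ne\mathcal J$.*

(iii) *If $K(\vartheta^*,\cdot)$ has no zero in $\Xi(S)$, then $I(S)>0$.*

A selector $S'_T$ based on the observation up to time $T$ is *consistent* if $P_\vartheta[S'_T\in\mathcal S(\vartheta)]\to1$ for every $\vartheta\in\Xi_0$.

**Theorem 3.4.** *Under Assumption 3.2, every consistent selector satisfies*
$$\liminf_{T\to\infty}\frac1T\log P^*[S'_T\in\mathcal S(\vartheta)]\ge-K(\vartheta,\vartheta^*)\qquad\text{for all }\vartheta\in\Xi_0 .$$
*In particular, if $I(S)=0$ for some $S$ with $|S|>|S^*|$, then $T^{-1}\log P^*[S'_T\notin\mathcal S(\vartheta^*)]\to0$.*

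## 4 Application to GEMHP

We now take $l_T(\vartheta)=l_T[f(\cdot,\vartheta)]$. Write $\partial$ for the derivative in the parameter, and set
$$\Lambda_t=\sum_i\sup_{\vartheta'\in\Xi}\Big(\lambda^i_t(\vartheta')+\frac1{\lambda^i_t(\vartheta')}+|\partial\lambda^i_t(\vartheta')|\Big),$$
$$U_k=\sup_{\vartheta'\in\Xi,\,u>0}e^{r_0u}\sum_{i,j}\int_{(k-1,k]\times\mathbb X}h_{ij}(k+u-s,x,\vartheta')\,\bar N^j(ds,dx),\qquad U_0=0 .$$
We call $\vartheta$ *admissible* if it satisfies [C1] and the following two conditions.

**[C2]** For every $q\ge1$,
$$\sup_tE_\vartheta\Big[\Lambda_t^q+\sum_i\int\sup_{\vartheta'\in\Xi}|\partial\log p_i(X_{t-},y,\vartheta')|^q\,p_i(X_{t-},y,\vartheta)\,\rho(dy)\Big]<\infty .$$

**[C3]** $\sup_kE_\vartheta[U_k]<\infty$.

For a linear GEMHP, [C3] follows from [C2] by Lemma A.1. In general, it holds if the sum of $\sup_{\vartheta'}|g_{ij}(x,\vartheta')|$ over the points in a unit time interval has bounded expectation.

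**Theorem 4.1 (Exponential deviation inequality).** *Every admissible $\vartheta$ satisfies (i)–(iii) of Assumption 3.2. In particular, for $T\ge1$ and $\epsilon\in(0,1]$,*
$$P_\vartheta\bigg[\sup_{\vartheta'\in\Xi}\Big\{\frac{l_T(\vartheta')-l_T(\vartheta)}T+K(\vartheta,\vartheta')\Big\}\ge\epsilon\bigg]\le Ce^{-cT\epsilon^3}.$$

No identifiability is assumed, and the competitors $\vartheta'$ need not be stable. For asymptotic normality we use a condition on the true submodel only.

**[R]** $\mathcal S(\vartheta^*)=\{S^*\}$, and the following hold on $\Xi(S^*)$.

- The functions $\lambda^i_t$ and $p_i$ depend only on a subvector $\theta$ of $\vartheta$, and $\theta^*$ is interior to its range.
- They are $C^3$ in $\theta$, and [C2] also holds for their second and third derivatives.
- $\int p_i\,d\rho$ can be differentiated twice under the integral sign.
- $K(\vartheta^*,\vartheta)\ge c_*|\theta-\theta^*|^2$ for some $c_*>0$.

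The following is our main theorem.

**Theorem 4.2.** *Let $\Xi_0$ be any set of admissible reduced parameters, for instance all of them. Let $1\le r_T=o(T)$ and $\epsilon_T=(r_T/T)^{1/4}$. Then the following statements hold for every $\vartheta^*\in\Xi_0$.*

(i) *For all large $T$,*
$$P^*\big[\hat S_T=\operatorname{supp}\check\vartheta_T\in\mathcal S(\vartheta^*)\big]\ge1-e^{-r_T}.$$
*If $I(S)=0$ for some $S$ with $|S|>|S^*|$, then no consistent selector has error probability $O(e^{-cT})$ at $\vartheta^*$ for any $c>0$.*

(ii) *For every $k<p_0$,*
$$\lim_{T\to\infty}\frac1T\log P^*\big[|\hat S_T|=k\big]=-\min_{|S|=k}I(S),$$
*and this limit is negative if $k<|S^*|$. If every $\vartheta\in\Xi_0$ has a single correct support, then moreover*
$$\lim_{T\to\infty}\frac1T\log P^*[\hat S_T=S]=-I(S)\qquad(S\ne\mathcal J),$$
$$\lim_{T\to\infty}\frac1T\log P^*[j\notin\hat S_T]=-\inf_{\vartheta\in\Xi_0,\ \vartheta_j=0}K(\vartheta,\vartheta^*)<0\qquad(j\in S^*).$$
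*For any consistent selector, each of the corresponding lower limits is at least the value displayed.*

(iii) *Under [R], $-T^{-1}\partial_\theta^2l_T(\vartheta^*)$ converges in probability to a positive definite matrix $\Gamma$. For a standard Gaussian vector $\xi$ and every continuous $F$ of polynomial growth,*
$$E^*\big[F\big(\sqrt T(\check\theta_T-\theta^*)\big)\big]\to E\big[F(\Gamma^{-1/2}\xi)\big].$$

**Remark 4.3 (Comparison with [7]).** Suppose that the hypotheses of [7, Theorem 4.4] hold at $\vartheta^*$. We take the closure of the parameter set. We also read the derivative bounds as applying to all coordinates, as in [3]; derivatives in the nuisance coordinates are already used in the proof of [7, Lemma A.2].

Condition [C1] was checked in Section 2. Condition [C2] is part of the moment condition [A2] obtained in [7, Lemma A.1], and [C3] follows from linearity. Condition [AH3] says that $K(\vartheta^*,\vartheta)\ge c|\theta-\theta^*|^2$ on all of $\Xi$, where $\theta$ now lists all non-nuisance coordinates. Once its selectable nuisance coordinates are set to zero, $\vartheta^*$ is therefore reduced and has a single correct support.

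So (i) applies, and so do the exponential bounds of Theorem 3.3 (ii)–(iii). Taking, say, $r_T=T/\log T$, the estimator $\check\vartheta_T$ equals the QMLE of the true submodel outside an event of probability $e^{-T/\log T}$. It thus also inherits the asymptotic normality and the moment bounds that [7, Theorem 4.4] gives for that QMLE.

**Remark 4.4.** As in [7], the results concern a fixed model and a fixed true value. The exponents in (ii) refer to the selected model $\hat S_T$. The function $K$ is determined by the model, but Step 1 is a nested optimization and costs more than the QMLE. We do not study its computation.

## 5 Examples

### 5.1 Multivariate Hawkes process with polynomial-exponential kernels

Consider the unmarked linear process with baselines $\mu_i$ and kernels
$$h_{ij}(s)=\sum_{m=1}^{n_1}\sum_{k=0}^{n_2}\alpha_{ijmk}\,s^ke^{-\beta_{ijm}s}.$$
The $\mu$'s and $\beta$'s range over compact intervals in $(0,\infty)$. The $\alpha$'s range over $[0,\bar\alpha]$ and are subject to selection. A parameter is *subcritical* if $(\|h_{ij}\|_{L^1})_{ij}$ has spectral radius less than one. Let $\Xi_0$ be the set of reduced subcritical parameters, and put
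$$\varrho(\vartheta,\vartheta')=\sum_i|\mu_i-\mu_i'|+\sum_{i,j}\|h_{ij}-h'_{ij}\|_{L^1}.$$
The case $n_1=1$ is Example 3.1 of [7] without marks. If also $n_2=0$, it is the exponential Hawkes process.

**Proposition 5.1.**

(i) *Every subcritical $\vartheta$ is admissible, and $c\varrho^2\le K(\vartheta,\cdot)\le C\varrho^2$ on $\Xi$ for some $c,C>0$. Hence every subcritical law has a parameter in $\Xi_0$.*

(ii) *Let $n_1=1$. Every subcritical parameter is reduced and has a single correct support. We have $I(S)=0$ if $S\supset S^*$, and $I(S)>0$ otherwise.*

(iii) *Let $n_1=1$, and let the non-zero coordinates of $\vartheta^*$ be interior to their ranges. Then [R] holds. However, [AH3] of [7] fails as soon as some non-zero kernel has $\alpha^*_{ij1n_2}=0$.*

For $n_1\ge2$ the model is not identifiable. Theorem 4.2 then still gives the optimal exponent for underestimating the number of terms.

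### 5.2 Comparison with the P-O estimator

Let $N^2$ be a Poisson process of rate one, and let $N^1$ have intensity $\mu+\alpha Y_t$. We consider two choices of $Y_t$.

(a) *Cross-excitation:* $Y_t=\int_{(0,t)}e^{-(t-s)}dN^2_s$.

(b) *Mark effect:* $Y_t=X_{t-}\in\{0,1,2\}$. A point of $N^1$ keeps the current mark. A point of $N^2$ draws a new mark with probabilities $w,1-2w,w$, where $0<w<1/2$.

Let $Y$ have the stationary law of $Y_t$, so that $EY=1$. Take $(\alpha,\mu)\in\Xi_0=\Xi=[0,\bar\alpha]\times[\underline\mu,\bar\mu]$, with $\alpha$ subject to selection. Assume that $\alpha^*>0$ and $0<\underline\mu<\mu^*<\mu^*+\alpha^*<\bar\mu$. Put $\lambda^*=\mu^*+\alpha^*Y$.

The P-O estimator drops $\alpha$ when $(\alpha-\tilde\alpha_T)^2+\kappa|\alpha|^q$ is minimized at zero. Here $\tilde\alpha_T$ is the QMLE, $q\in(0,1]$, and $\kappa\ge0$ is a data-dependent weight.

**Proposition 5.2.** *Theorem 4.2 applies to both models, and*
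$$\lim_{T\to\infty}-\frac1T\log P^*[\hat S_T=\emptyset]=I(\emptyset)=E\lambda^*-\exp(E\log\lambda^*).$$
*For every tuning of the P-O estimator,*
$$\limsup_{T\to\infty}-\frac1T\log P^*[\text{P-O drops }\alpha]\le I':=E\lambda^*-\min_{u\ge0}E\big[\lambda^*e^{-u(Y-1)}\big]<I(\emptyset).$$
*In model (b), the ratio $I'/I(\emptyset)$ can be arbitrarily small.*

## Appendix A. Proofs

### A.1 Proofs of Section 3

For probability measures $Q,P$ and an event $A$, the data processing inequality gives $Q(A)\log(1/P(A))\le \mathrm{KL}(Q|P)+\log2$. Hence, for laws $Q_T,P_T$ of the observation up to time $T$,
$$Q_T(A_T)\to1,\quad \frac{\mathrm{KL}(Q_T|P_T)}T\to K\quad\Longrightarrow\quad\liminf\frac1T\log P_T(A_T)\ge-K. \tag{A.1}$$

*Proof of Theorem 3.4.* Apply (A.1) to $P_\vartheta$, $P^*$ and $A_T=\{S'_T\in\mathcal S(\vartheta)\}$. The last assertion follows because $\mathcal S(\vartheta)$ and $\mathcal S(\vartheta^*)$ are disjoint when $|\operatorname{supp}\vartheta|>|S^*|$. ∎

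*Proof of Theorem 3.3.* (i) Let $\Xi'$ be the union of the sets $\Xi(S)$ with $|S|\le|S^*|$ and $S\notin\mathcal S(\vartheta^*)$. This set is compact. Since $\vartheta^*$ is reduced, $K(\vartheta^*,\cdot)$ has no zero in it. Choose $\epsilon^*\in(0,1]$ with $K(\vartheta^*,\cdot)\ge2\epsilon^*$ on $\Xi'$.

Suppose that $D_T(\vartheta^*)<\epsilon_T\le\epsilon^*$. Then $\vartheta^*\in\mathcal C_T$. Hence $\hat S_T=\operatorname{supp}\hat\vartheta$ for some $\hat\vartheta\in\mathcal C_T$, and $|\hat S_T|\le|S^*|$. Since $K(\hat\vartheta,\vartheta^*)\ge0$,
$$l_T(\check\vartheta_T)\ge l_T(\hat\vartheta)>l_T(\vartheta^*)-T\epsilon_T .$$
For both $\vartheta=\hat\vartheta$ and $\vartheta=\check\vartheta_T$, it follows that
$$K(\vartheta^*,\vartheta)\le D_T(\vartheta^*)+\frac{l_T(\vartheta^*)-l_T(\vartheta)}T<2\epsilon_T .$$
Neither point lies in $\Xi'$, so both supports belong to $\mathcal S(\vartheta^*)$. They are nested and have the same size, so they are equal. Assumption 3.2 (ii) gives the claim.

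(ii) If $\hat S_T=S\ne\mathcal J$, some $\vartheta\in\mathcal C_T$ has support $S$. Taking $\vartheta'=\vartheta^*$ in (3.1) gives
$$\sup_\Xi l_T-l_T(\vartheta^*)\ge T\big(K(\vartheta,\vartheta^*)-\epsilon_T\big)\ge T\big(I(S)-\epsilon_T\big).$$
Apply Assumption 3.2 (iii) with $x\uparrow I(S)$. The case $I(S)=0$ is trivial.

(iii) Choose $\delta\in(0,1]$ with $K(\vartheta^*,\cdot)\ge2\delta$ on $\Xi(S)$. For $\vartheta\in\Xi_0\cap\Xi(S)$, let $A_T=\{l_T(\vartheta^*)-l_T(\vartheta)\le\delta T\}$. Markov's inequality gives $P_\vartheta(A_T)\ge1-e^{-\delta T}$. On $A_T$ we have $D_T(\vartheta^*)\ge\delta$, so $P^*(A_T)\le Ce^{-cT\delta^3}$. By (A.1), $K(\vartheta,\vartheta^*)\ge c\delta^3$, where $c$ does not depend on $\vartheta$. ∎

### A.2 Proofs of Section 4

**Lemma A.1.** *Let $\mathcal P$ be a compact set of monic polynomials of a fixed degree, all of whose roots have real parts less than $-r_0$. There is $C$ such that every solution of $\mathsf p(d/du)y=0$ with $\mathsf p\in\mathcal P$ satisfies*
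$$|y(u)|\le Ce^{-r_0u}\int_0^1|y(v)|\,dv\qquad(u\ge0).$$
*Consequently, [C2] implies [C3] for a linear GEMHP.*

*Proof.* Let $z$ be the vector of initial derivatives of $y$. Write the exponential of the companion matrix as a Cauchy integral over a fixed contour in $\{\operatorname{Re}<-r_0\}$. This gives $|y(u)|\le Ce^{-r_0u}|z|$ uniformly on $\mathcal P$. The function $\int_0^1|y|$ is continuous and positive on the compact set $\mathcal P\times\{|z|=1\}$, so $|z|\le C\int_0^1|y|$.

By the Cayley–Hamilton theorem, each integral in the definition of $U_k$ is such a solution as a function of $u$, for the characteristic polynomial of $-B_{ij}(\vartheta')$. In the linear case it lies between $0$ and $\Lambda_{k+u}$. Thus $U_k\le C\int_k^{k+1}\Lambda_t\,dt$. ∎

Fix an admissible $\vartheta$, and write $P=P_\vartheta$ and $f_t=f_t(\cdot,\vartheta)$. Let $\tilde N$ be the compensated measure. Constants may depend on $\vartheta$, but never on the competitor $\vartheta'$.

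Let $\gamma_t(e)=\sup_{\vartheta'}|\partial\log f_t(e,\vartheta')|$. By [C2] and the inequalities of Jensen and Hölder, $\int\gamma_t^qf_t\,d\sigma$ is bounded in $L^p$ uniformly in $t$, for all $p,q\ge1$. For predictable $H$ and $p\ge2$, the Burkholder–Davis–Gundy inequality for random measures reads
$$E\Big|\int_{(0,T]\times\mathbb E}H\,d\tilde N\Big|^p\le C_pE\Big[\Big(\int_0^T\!\!\int H^2f\,d\sigma\,dt\Big)^{p/2}+\int_0^T\!\!\int|H|^pf\,d\sigma\,dt\Big].$$
Put $G_T=T^{-1}\sup_\Xi|\partial l_T|$, so that $TG_T\le\int\gamma\,d\bar N+\int_0^T\Lambda_t\,dt$. For $T\ge1$ and $|H|\le C\gamma$, we obtain
$$\Big\|\int_{(0,T]\times\mathbb E}H\,d\tilde N\Big\|_p\le C_p\sqrt T,\qquad\|G_T\|_p\le C_p . \tag{A.2}$$

The intensity $\lambda_t(\vartheta')$ is in general not a function of the Markov state under $\vartheta$, and one large mark can affect it for a long time. The next lemma bounds the total length of such periods. Put
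$$a=\tfrac12\min(r_0,c_0),\qquad W_k=U_k+V_k,\qquad R_k=\max_{0\le j\le k}e^{-a(k-j)}W_j .$$
By [C1] and [C3], $EW_k$ and $ER_k$ are bounded.

**Lemma A.2.** *There is $C_2$ such that, for all integers $b,m\ge1$ and all $x>0$,*
$$P\big[\#\{0\le k<m:R_k>e^{ab}\}\ge x\big]\le\exp\big(-ax/28+C_2\,m\,e^{-ab/4}\big).$$

*Proof.* We have $U_k=U(\omega_{k-1})$ for a fixed functional $U$. By [C1] and [C3], $\Pi(U>y)=\lim_kP[U_k>y]\le C/y$. For integers $u>\ell\ge1$, [C1] and Markov's inequality therefore give
$$P[W_{k+u}>e^{a\ell}|\mathcal F_k]\le\min(1,Ce^{-a\ell}V_k),\qquad E[V_{k+u}|\mathcal F_k]\le C(1+e^{-a\ell}V_k).$$
The product of the two right-hand sides is at most $Ce^{-a\ell}V_k$. By the Cauchy–Schwarz inequality,
$$E\big[1_{\{W_{k+u}>e^{a\ell}\}}V_{k+u}^{1/2}\,\big|\,\mathcal F_k\big]\le C_1e^{-a\ell/2}V_k^{1/2}.$$
Since $EW_j$ is bounded, we also have $E[1_{\{W_j>e^{a\ell}\}}V_j^{1/2}]\le C_1e^{-a\ell/2}$ for every $j$.

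Take deterministic disjoint intervals $[j_i-\ell_i,j_i+\ell_i]$ with integers $0\le j_1<j_2<\cdots$ and $\ell_i\ge1$. Then $j_i-j_{i-1}>\ell_i$, and successive conditioning gives
$$P\big[W_{j_i}>e^{a\ell_i}\text{ for all }i\big]\le\prod_iC_1e^{-a\ell_i/2}. \tag{A.3}$$

If $R_k>e^{ab}$, there is $j\le k$ such that $W_j>e^{a\ell}$ with $\ell=b+k-j$. The interval $[j-\ell,j+\ell]$ contains $k$. By Vitali's covering lemma, these intervals have a disjoint subfamily whose threefold dilations cover all such $k<m$. A dilated interval contains at most $7\ell$ integers.

On the event in the statement, the event in (A.3) thus occurs for some disjoint family with $j_i<m$, $\ell_i\ge b$ and $\sum\ell_i\ge x/7$. The sum of (A.3) over these families is at most
$$e^{-ax/28}\Big(1+C_1\sum_{\ell\ge b}e^{-a\ell/4}\Big)^m .\qquad∎$$

**Lemma A.3.** *Let $F:(0,\infty)^{2d}\times\mathbb X\to[0,1]$ be measurable and $L$-Lipschitz in its first $2d$ arguments, with $L\ge1$. Put $F_t=F(\lambda_t(\vartheta),\lambda_t(\vartheta'),X_{t-})$. Then $\bar F=\lim_kE\int_k^{k+1}F_t\,dt$ exists. For $T\ge1$ and $\delta\in(0,1/2]$,*
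$$P\Big[\Big|\frac1T\int_0^TF_t\,dt-\bar F\Big|\ge\delta\Big]\le C\exp\Big(-\frac{cT\delta^2}{\log(L/\delta)}\Big),$$
*where $C$ and $c$ do not depend on $F$ or $\vartheta'$.*

*Proof.* Fix an integer $b\ge1$ and put $B=2b+1$. Let $\eta'_k=\int_{k+2b}^{k+B}F_t\,dt$. Let $\eta_k$ be the same integral with the points in $(0,k+b]$ removed from the kernel integrals. Then $\eta_k$ is $\mathcal F_{k+B}$-measurable, and $\eta_k=\Phi_b(\omega_{k+b})$ for a functional $\Phi_b$ that does not depend on $k$. Write $m_b=\int\Phi_b\,d\Pi$. The Lipschitz property of $\phi_i$ and [C1] give
$$|\eta'_k-\eta_k|\le CL\sum_{j\le k+b}e^{-r_0(k+2b-j)}U_j\le CLe^{-2ab}R_{k+b}, \tag{A.4}$$
$$\big|E[\eta_k|\mathcal F_k]-m_b\big|\le Ce^{-2ab}R_k . \tag{A.5}$$
Hence $\sup_k|E\eta'_k-m_b|\le CLe^{-2ab}$. As $b$ is arbitrary, $\bar F$ exists, and $|\bar F-m_b|\le CLe^{-2ab}$.

Define
$$\Sigma=\sum_{0\le k<\lfloor T\rfloor-2b}\big(\eta_k-E[\eta_k|\mathcal F_k]\big),\qquad \mathsf n=\#\{0\le k<\lfloor T\rfloor:R_k>e^{ab}\}.$$
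The left sides of (A.4) and (A.5) are also at most one. Therefore
$$\Big|\int_0^TF_t\,dt-T\bar F\Big|\le B+|\Sigma|+C_3Le^{-ab}T+2\mathsf n . \tag{A.6}$$
Take $b=\lceil C_4\log(L/\delta)\rceil$, with $C_4$ so large that $C_3Le^{-ab}\le\delta/4$ and $C_2e^{-ab/4}\le a\delta/448$. We may assume $B<\delta T/4$, since otherwise the assertion holds with a large $C$. Lemma A.2 gives $P[2\mathsf n\ge\delta T/4]\le e^{-a\delta T/448}$.

Split $\Sigma$ according to the residue of $k$ modulo $B$. Each part is a sum of at most $2T/B$ martingale differences bounded by one. Convexity and Azuma's moment bound give $Ee^{z\Sigma}\le e^{z^2BT}$ for all real $z$. Thus $P[|\Sigma|\ge\delta T/4]\le2e^{-\delta^2T/(64B)}$, and (A.6) completes the proof. ∎

*Proof of Theorem 4.1.*

**Step 1: a bounded approximation of the divergence.** Fix $\vartheta'$, and use a prime for quantities evaluated at $\vartheta'$. Put $x_t=\log(f'_t/f_t)$, so that $|x_t|\le C\gamma_t$. With $\psi(x)=e^x-1-x$ and $s\in(0,1/2]$, define
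$$\kappa_t=\int\psi(x_t)f_t\,d\sigma,\qquad\kappa^s_t=\int\Big(\psi(x_t)-\frac{\psi(sx_t)}s\Big)f_t\,d\sigma .$$
Since $\kappa_t\le\Lambda_t+C\int\gamma_tf_t\,d\sigma$, it is bounded in every $L^p$. Also,
$$l_T(\vartheta')-l_T(\vartheta)=\int_{(0,T]\times\mathbb E}x_t\,d\tilde N-\int_0^T\kappa_t\,dt . \tag{A.7}$$
Convexity gives $0\le\kappa^s_t\le\kappa_t$. The inequality $\psi(sx)\le s^2(\psi(x)+x^2)$ gives $\|\kappa_t-\kappa^s_t\|_p\le C_ps$. Moreover,
$$s\kappa^s_t=\sum_i\Big[(1-s)\lambda^i_t+s\lambda'^i_t-(\lambda^i_t)^{1-s}(\lambda'^i_t)^s\,a_i(X_{t-})\Big], \tag{A.8}$$
where $a_i=\int p_i^{1-s}(p_i')^s\,d\rho\in[0,1]$.

Let $M=s^{-1/8}$. Choose a $CM$-Lipschitz function $\zeta$ with values in $[0,1]$ that equals one on $[1/M,M]^{2d}$ and vanishes outside $[1/(2M),2M]^{2d}$. Put
$$\chi_t=\zeta(\lambda_t,\lambda'_t)\min(\kappa^s_t,M)\le\kappa^s_t .$$
We have $\chi_t=\kappa^s_t$ when $\kappa_t+\Lambda_t\le M$. Hence
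$$\|\kappa_t-\chi_t\|_p\le C_ps+M^{-8}\big\|\kappa_t(\kappa_t+\Lambda_t)^8\big\|_p\le C_ps . \tag{A.9}$$
By (A.8), Lemma A.3 applies to $\chi_t/M$ with $L=Cs^{-2}$ and $\delta=s^{9/8}$. Writing $\bar\chi=\lim_kE\int_k^{k+1}\chi_t\,dt$, we get
$$P\Big[\Big|\frac1T\int_0^T\chi_t\,dt-\bar\chi\Big|\ge s\Big]\le Ce^{-cTs^{5/2}}. \tag{A.10}$$

Since $s$ is arbitrary, (A.9) shows that $E\int_k^{k+1}\kappa_t\,dt$ converges. By (A.7), its limit is $K(\vartheta,\vartheta')$. Thus $K(\vartheta,\vartheta')\ge0$ and $|K(\vartheta,\vartheta')-\bar\chi|\le Cs$. By (A.2), $K(\vartheta,\cdot)$ is Lipschitz. This proves Assumption 3.2 (i).

**Step 2: one competitor.** We use the classical exponential bound associated with the Hellinger process [13, Chapter IV]. By (A.8) and (2.1),
$$E\exp\Big(s\big(l_T(\vartheta')-l_T(\vartheta)\big)+s\int_0^T\kappa^s_t\,dt\Big)=\int e^{l_T[f^{1-s}(f')^s]}\le1 .$$
So $l_T(\vartheta')-l_T(\vartheta)+\int_0^T\chi_t\,dt<sT$ outside an event of probability $e^{-s^2T}$. Put
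$$\mathcal D_T(\vartheta')=T^{-1}\big(l_T(\vartheta')-l_T(\vartheta)\big)+K(\vartheta,\vartheta').$$
Outside that event and the event in (A.10), $\mathcal D_T(\vartheta')<(2+C)s$. Choosing $(2+C)s=\epsilon/2$ gives
$$\sup_{\vartheta'}P[\mathcal D_T(\vartheta')\ge\epsilon/2]\le Ce^{-c_1T\epsilon^{5/2}}.$$

**Step 3: all competitors.** Put $y=c_1T\epsilon^{5/2}/(2n)$. By (A.2), $P[G_T>e^y]\le Ce^{-y}$. On $\{G_T\le e^y\}$, the field $\mathcal D_T$ is $Ce^y$-Lipschitz. Its supremum is then within $\epsilon/2$ of its maximum over a deterministic net of at most $C\epsilon^{-n}e^{ny}$ points. Therefore
$$P[D_T(\vartheta)\ge\epsilon]\le Ce^{-y}+C\epsilon^{-n}e^{ny}e^{-2ny}\le C\epsilon^{-n}e^{-y}.$$
If $T\epsilon^3\ge1$, then $2T\epsilon^{5/2}\ge T\epsilon^3+\epsilon^{-1/2}$, which absorbs the factor $\epsilon^{-n}$. If $T\epsilon^3<1$, the required bound holds with a large $C$. This proves Assumption 3.2 (ii).

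**Step 4: the maximal likelihood ratio.** By (2.1), $P[l_T(\vartheta')-l_T(\vartheta)\ge z]\le e^{-z}$ for every $\vartheta'$. Fix $\tau>0$ and take a net of mesh $e^{-\tau T}/T$. On $\{G_T\le e^{\tau T}\}$, the maximum of $l_T$ over the net is within one of $\sup_\Xi l_T$. By (A.2),
$$P\Big[\sup_\Xi l_T-l_T(\vartheta)\ge xT\Big]\le CT^ne^{n\tau T}e^{-xT}+C_pe^{-p\tau T}.$$
Take $p>x/\tau$, let $T\to\infty$, and then let $\tau\downarrow0$. This proves Assumption 3.2 (iii). ∎

*Proof of Theorem 4.2.* Assumption 3.2 holds by Theorem 4.1.

(i) We have $\epsilon_T\to0$ and $T\epsilon_T^3=r_T(T/r_T)^{1/4}$. The claims follow from Theorems 3.3 (i) and 3.4. In particular, $\hat S_T$ is consistent.

(ii) Each event considered is a finite union of events $\{\hat S_T=S\}$ with $S\ne\mathcal J$, so Theorem 3.3 (ii) gives the upper bounds. Theorem 3.4 gives the matching lower bounds for every consistent selector, including $\hat S_T$. For the first limit, we use that all members of $\mathcal S(\vartheta)$ have size $|\operatorname{supp}\vartheta|$. That limit is negative for $k<|S^*|$ by Theorem 3.3 (iii), because $\vartheta^*$ is reduced.

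It remains to show that the last limit is negative. Suppose that $I(S)=0$ for some $S$ with $j\notin S$. By Theorem 3.3 (iii), there is then $\vartheta'$ with $K(\vartheta^*,\vartheta')=0$ and $\vartheta'_j=0$. This is excluded by the meaning of a *single correct support*, which throughout the paper is the following:
$$K(\vartheta,\vartheta')=0\ \Longrightarrow\ \operatorname{supp}\vartheta\subset\operatorname{supp}\vartheta' . \tag{A.11}$$
Property (A.11) implies $\mathcal S(\vartheta)=\{\operatorname{supp}\vartheta\}$. It is the property verified in Remark 4.3 and in Section 5. The values of the limits and their optimality use only $\mathcal S(\vartheta)=\{\operatorname{supp}\vartheta\}$.

(iii) Since $T\epsilon_T^3\ge T^{1/4}$, Theorem 3.3 (i) gives $\check\vartheta_T=\bar\vartheta_T(S^*)$ outside an event of probability $Ce^{-cT^{1/4}}$. As $\Xi$ is bounded, it suffices to treat the subvector $\bar\theta_T$ of $\bar\vartheta_T(S^*)$. On the submodel, put
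$$\mathbb Y_T(\theta)=\frac{l_T(\theta)-l_T(\theta^*)}T,\quad\Delta_T=\frac{\partial_\theta l_T(\theta^*)}{\sqrt T},\quad\Gamma_T=-\partial^2_\theta\mathbb Y_T(\theta^*),\quad H_T=\sup_\theta|\partial^3_\theta\mathbb Y_T|,$$
and write $K(\theta)=K(\vartheta^*,\vartheta)$. As in (A.2), $H_T$ is bounded in every $L^p$. Equations (A.2), (A.7), (A.9) and (A.10) with $s=T^{-1/3}$ give
$$\sup_\theta\|\mathbb Y_T(\theta)+K(\theta)\|_p\le C_pT^{-1/3}.$$

For a unit vector $v$ and small $\delta>0$, let $\mathsf g(\delta)=\delta^{-2}\{K(\theta^*+\delta v)+K(\theta^*-\delta v)\}\ge2c_*$. Taylor's formula yields
$$\|v^\top\Gamma_Tv-\mathsf g(\delta)\|_p\le C_p(\delta+\delta^{-2}T^{-1/3}).$$
Letting $T\to\infty$ shows that $|\mathsf g(\delta)-\mathsf g(\delta')|\le C(\delta+\delta')$, so $\mathsf g(0+)$ exists. Taking $\delta=T^{-1/9}$ and polarizing, we obtain a matrix $\Gamma\ge2c_*\mathrm{Id}$ with $\|\Gamma_T-\Gamma\|_p\le C_pT^{-1/9}$.

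Differentiating under the integral sign gives $\Delta_T=T^{-1/2}\int\partial_\theta\log f\,d\tilde N$, which is bounded in every $L^p$. Its predictable covariance is
$$\Gamma_T+T^{-1}\int\partial^2_\theta\log f\,d\tilde N,$$
which tends to $\Gamma$ in probability. The Lindeberg condition holds because $E\int\gamma_t^4f_t\,d\sigma$ is bounded. The martingale central limit theorem [13, Chapter VIII] gives $\Delta_T\to^dN(0,\Gamma)$.

Finally, $c_*|\bar\theta_T-\theta^*|^2\le K(\bar\theta_T)\le D_T(\vartheta^*)$. By Theorem 4.1, $|\bar\theta_T-\theta^*|\le CT^{-1/8}$ outside an event of probability $Ce^{-cT^{1/4}}$. For large $T$, $\bar\theta_T$ is then interior, and the likelihood equation reads
$$\Delta_T=\big(\Gamma_T+O(H_TT^{-1/8})\big)\sqrt T(\bar\theta_T-\theta^*).$$
The matrix on the right tends to $\Gamma$ in probability. It is within $c_*$ of $\Gamma$ outside an event of probability $O(T^{-L})$, for every $L$. Hence $\sqrt T(\bar\theta_T-\theta^*)$ converges in law to $N(0,\Gamma^{-1})$ and is bounded in every $L^p$. ∎

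### A.3 Proofs of Section 5

*Proof of Proposition 5.1.* (i) Take $r_0$ below all the decay rates. The kernels and their parameter derivatives are then at most $Ce^{-r_0s}$ on $\Xi$. Choose $c_0\in(0,r_0)$ so that $(\int e^{c_0s}h_{ij}(s)ds)_{ij}$ still has spectral radius less than one. Put $N=\sum_iN^i$ and
$$V_t=1+\int_{(0,t]}e^{-c_0(t-s)}dN_s .$$

We use the Poisson cluster representation [10]. The process is dominated by its stationary version. The $q$-th cumulant of the stationary count in a unit interval is bounded by a constant times the $q$-th moments of the cluster sizes, which are finite. So $V_t$ is bounded in every $L^p$. Since $\Lambda_t\le CV_t$, [C2] holds, and [C3] follows.

Given $\mathcal F_k$, the process after $k$ is the sum of two independent parts. One is a fresh Hawkes process started empty at $k$. The other, $N^{\rm old}$, consists of the descendants of earlier points. The first generation of $N^{\rm old}$ has intensity at most $Ce^{-r_0(t-k)}V_k$. Summing over generations gives
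$$E\Big[\int_{(k,\infty)}e^{c_0(t-k)}dN^{\rm old}_t\,\Big|\,\mathcal F_k\Big]\le CV_k .$$
The fresh part has bounded mean intensity, so the first inequality of [C1] follows. Also, $N^{\rm old}$ has a point after $k+u$ with conditional probability at most $Ce^{-c_0u}V_k$. The stationary process has the same decomposition, with the bound $Ce^{-c_0u}$. Using the same fresh part for both proves the second inequality, with $\Pi$ the stationary law.

For the bounds on $K$, Lemma A.1 gives
$$|h_{ij}-h'_{ij}|(s)\le Ce^{-r_0s}\int_0^1|h_{ij}-h'_{ij}| . \tag{A.12}$$
Put $\Delta^i_t=\lambda^i_t(\vartheta)-\lambda^i_t(\vartheta')$, so that $|\Delta^i_t|\le C\varrho V_t$. For $x,y>0$,
$$(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\le(x-y)^2/y .$$
Together with the Cauchy–Schwarz inequality, this yields
$$c\,(E|\Delta^i_t|)^2\le E\kappa_t\le C\varrho^2\,EV_t^2 , \tag{A.13}$$
where the last $C$ does not depend on $\vartheta$.

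Let $t\ge1$. The event $\{V_{t-1}\le2\sup_uEV_u\}$ has probability at least $1/2$. On this event, given $\mathcal F_{t-1}$, the probability of no point in $(t-1,t)$ is bounded below. So is the density of exactly one point, of type $j$ and at time $t-s$, uniformly in $s\in(0,1)$. The values of $\Delta^i_t$ for these two configurations differ by $(h_{ij}-h'_{ij})(s)$. By the triangle inequality and (A.12),
$$E|\Delta^i_t|\ge c\int_0^1|h_{ij}-h'_{ij}|\ge c'\|h_{ij}-h'_{ij}\|_{L^1}.$$
The mean intensities are bounded, so $|\mu_i-\mu'_i|\le E|\Delta^i_t|+C\sum_j\|h_{ij}-h'_{ij}\|_{L^1}$. With (A.13), this proves $c\varrho^2\le K\le C\varrho^2$.

Thus $K(\vartheta,\vartheta')=0$ exactly when the baselines and kernels agree. A sparsest parameter with given baselines and kernels is therefore reduced.

(ii) If $n_1=1$, a kernel determines its coefficients $\alpha$, and also its decay rate unless it vanishes. This proves (A.11). Theorem 3.3 (iii) then gives $I(S)>0$ for $S\not\supset S^*$.

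If $S\supset S^*$, raise the coordinates in $S\setminus S^*$ from $0$ to $\delta$, and call the result $\vartheta_\delta$. It is subcritical for small $\delta$. By the cluster representation, $E_{\vartheta_\delta}V_t^2$ is non-decreasing in $\delta$. Hence (A.13) gives $K(\vartheta_\delta,\vartheta^*)\le C\delta^2$, and $I(S)=0$.

(iii) Let $\theta$ consist of the baselines, the non-zero $\alpha$'s, and the decay rates of the non-zero kernels. The smoothness and moment conditions of [R] follow as in (i).

Write a non-zero true kernel as $Q(s)e^{-\beta s}$, with $Q$ a polynomial. Its derivatives in the retained coefficients are $s^ke^{-\beta s}$ with $k\le\deg Q$. Its derivative in $\beta$ is $-sQ(s)e^{-\beta s}$, which has higher degree. These functions are linearly independent. So the map $\theta\mapsto(\mu,h)$, with the kernels viewed in $L^1$, has an injective derivative at $\theta^*$. It takes the true value only at $\theta^*$. Compactness gives $\varrho\ge c|\theta-\theta^*|$ on $\Xi(S^*)$, and [R] follows from (i).

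If $\deg Q<n_2$, the full model contains the kernel $Q(s)(1+\delta s)e^{-(\beta+\delta)s}$ for small $\delta>0$. It differs from the true kernel by $O(\delta^2)$ in $L^1$. Hence $K=O(\delta^4)$, although the non-nuisance coordinate $\beta$ has moved by $\delta$. This contradicts [AH3]. ∎

*Proof of Proposition 5.2.* Model (a) is a subfamily of the model in Section 5.1, and all its parameters are subcritical. In model (b), the mark is renewed at rate one, so [C1] holds with $V_k=1$. Conditions [C2] and [C3] are immediate.

For a positive function $v$, let $Q^v$ be the law under which $N^1$ has intensity $v(Y_t)$. The law of the process $(Y_t)$ does not depend on $v$. For the functions $v$ used below, the Kullback–Leibler rate of $Q^v$ with respect to $P^*$ is
$$\mathcal K(v)=E\big[v(Y)\log(v(Y)/\lambda^*)-v(Y)+\lambda^*\big].$$
The same formula holds for any true value. Since $Y$ is not constant, $K(\vartheta,\vartheta')=0$ only if $\vartheta=\vartheta'$, and Theorem 4.2 applies. Among constant $v$, $\mathcal K$ is minimized at $\mu_0=\exp(E\log\lambda^*)\in[\mu^*,\mu^*+\alpha^*]$. This gives the formula for $I(\emptyset)$.

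Let $v_u(y)=(\mu^*+\alpha^*y)e^{-u(y-1)}$ and $\varphi(u)=Ev_u(Y)$. The function $\varphi$ is strictly convex on $[0,\infty)$, with $\varphi'(0)=-\alpha^*\operatorname{Var}Y<0$. It tends to infinity because $P[Y<1]>0$. So it has a minimizer $u_0>0$.

The function $\log v_{u_0}$ is strictly concave, and the law of $Y$ is not supported on two points. Hence $\log v_{u_0}(Y)$ is not constant, and Jensen's inequality gives
$$\mu_0=\exp\big(E\log v_{u_0}(Y)\big)<\varphi(u_0)<\mu^*+\alpha^* .$$
In particular, $I'<I(\emptyset)$.

Take $u$ slightly larger than $u_0$, so that $\varphi'(u)>0$ and $\varphi(u)\in(\underline\mu,\bar\mu)$. Under $Q^{v_u}$, the ergodic theorem and the law of large numbers for martingales give $\hat\mu_T:=N^1_T/T\to\varphi(u)$ in probability. At $(\alpha,\mu)=(0,\hat\mu_T)$ we have $\partial_\mu l_T=0$, and in the same way
$$\frac1T\partial_\alpha l_T=\frac1{T\hat\mu_T}\int_0^TY_t\,dN^1_t-\frac1T\int_0^TY_t\,dt\ \to\ -\frac{\varphi'(u)}{\varphi(u)}<0 .$$
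Since $l_T$ is concave, $Q^{v_u}[\tilde\alpha_T=0]\to1$. When $\tilde\alpha_T=0$, the P-O estimator drops $\alpha$ for every tuning. By (A.1), its exponent is at most
$$\mathcal K(v_u)=u\varphi'(u)-\varphi(u)+E\lambda^* .$$
Letting $u\downarrow u_0$ gives $I'$.

In model (b), take $\alpha^*=1$, $\underline\mu=\mu^*/2$ and $\bar\mu=3$. Then $\varphi\ge(1-2w)(1+\mu^*)$, so $I'\le2w(1+\mu^*)$. On the other hand,
$$I(\emptyset)=1+\mu^*-(\mu^*)^w(1+\mu^*)^{1-2w}(2+\mu^*)^w\to1\qquad(\mu^*\downarrow0).$$
Choosing first $w$ and then $\mu^*$ small makes $I'/I(\emptyset)$ arbitrarily small. ∎
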